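# Confidence regions of monotone stochastic variational inequalities: covering the whole solution set under an unknown error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a non-asymptotic confidence region for a stochastic variational inequality in $\mathbb R^n$ whose sample maps are continuous and monotone on an open convex neighbourhood of the feasible set. The noise need only have covariance at most $\sigma^2I$, with $\sigma$ known, at each point on or near the solution set $S$. The region contains all of $S$ with probability $1-\alpha$ and uses no error bound constant. If $S$ is bounded, a global error bound holds with unknown modulus $c$, and the sample size $N$ is large enough, then the region lies within distance $O(\rho_N)$ of $S$. Here $\rho_N$ balances $N\rho^2$ against $c^2\sigma^2(n+H(\rho)+\log(1/\alpha))$, and $H$ is the entropy of $\partial S$ in a Thompson metric. For every compact convex $S$ and $\alpha\le1/4$, this rate is optimal up to a factor $O(n^{3/4})$, in the worst case over problems with solution set $S$, among regions whose validity does not depend on $c$. For fixed $n\ge2$, the optimal rate in this sense is $N^{-1/2}$ for a unique solution, $(\log\log N/N)^{1/2}$ for any other polytope, and $(\log N/N)^{1/2}$ for a ball.

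**Keywords:** stochastic variational inequalities; error bounds; non-asymptotic confidence regions; median of means; minimax rates

**Mathematics Subject Classification:** 90C33; 90C15; 62G15

## 1. Introduction

Given a closed convex set $\mathcal C\subset\mathbb R^n$ and a random map $F(\cdot,\xi)$, the stochastic variational inequality problem (SVIP) asks for $x\in\mathcal C$ such that
$$
(y-x)^Tf(x)\ge0\quad\forall y\in\mathcal C,\qquad f(x):=\mathbb E[F(x,\xi)].\tag{1}
$$
We write $S$ for its solution set. The distribution of $\xi$ is unknown, and $S$ must be located from an iid sample $\xi_1,\dots,\xi_N$.

For a locally unique and regular solution, asymptotic confidence regions are available from the normal map approach [2,3] and from stochastic approximation [4]. Liu and Zhang [1] dispensed with uniqueness by using error bounds. Their non-asymptotic result [1, Theorem 3.5] takes a solution $x_N$ of the sample average approximation (SAA) and a second sample of size $N'$. It states that the ball about $x_N$ of radius
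$$
c\Big(\lambda\sqrt{(\sigma_1^2+\dots+\sigma_n^2)/N'}+\|f_N(x_N)-f'_{N'}(x_N)\|\Big),\qquad \lambda\asymp\sqrt{\log(n/\alpha)},\tag{2}
$$
contains a solution with probability $1-\alpha$. Here $f_N,f'_{N'}$ are the two sample averages, the $\sigma_i$ are sub-Gaussian constants, and $c$ is the modulus of a global error bound. The ball cannot be computed without $c$, which depends on the unknown $f$. It also requires light tails, and it excludes no point from being a solution when $S$ may have several elements.

Other work addresses some of these issues. Chernozhukov, Hong and Tamer [5] cover a whole set of minimizers asymptotically, and Vogel [6] does so in finite samples. Both assume uniform control of the empirical criterion. The SAA bounds in [7,8] obtain such control from moments of a continuity modulus of the sample functions. The regions of Takatsu and Kuchibhotla [9] adapt to unknown curvature, but they need an objective function and cover one minimizer at a time. Chang and Kuchibhotla [10] cover one root of an estimating equation under fourth moments.

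We show that for monotone sample maps, pointwise variances suffice. The argument has three steps.

**Step 1.** Almost every sample map is affine on $S$. This gives a region $R$ that contains all of $S$ with probability $1-\alpha$ and is calibrated by $n,N,\sigma,\alpha$ alone (Theorem 3.1).

**Step 2.** If $S$ is bounded and an error bound holds, finitely many deterministic points certify that every point far from $S$ is rejected. Their number is governed by an entropy $H$ of the boundary of $S$. This bounds the Hausdorff distance between $R$ and $S$ (Theorem 3.2).

**Step 3.** For every compact convex $S$, we construct problems showing that this entropy cannot be avoided (Theorem 3.3). The two bounds differ by a factor $O(n^{3/4})$ in general, and by an absolute constant for balls that are not too small.

For fixed $n\ge2$, $S$, $c$, $\sigma$ and $\alpha\le1/4$, the optimal worst-case rates for regions that are valid without knowledge of $c$ are therefore as follows.

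| Solution set | Rate as $N\to\infty$ |
|---|---|
| one point | $N^{-1/2}$ |
| any other polytope | $(\log\log N/N)^{1/2}$ |
| Euclidean ball | $(\log N/N)^{1/2}$ |

To our knowledge, both the finite-sample coverage of $S$ under pointwise variance bounds and this description of the rate are new.

Compared with (2), our region needs no value of $c$, no light tails and no second sample. For a unique solution its radius has order $c\sigma\sqrt{(n+\log(1/\alpha))/N}$. The first term of (2) has order $c\sigma\sqrt{n\log(n/\alpha)/N}$ when $\sigma_i\asymp\sigma$ and $N'=N$. The price is monotonicity, which [1] does not assume. For affine sample maps it can be dropped (Example 4.4).

Section 2 collects the assumptions and two tools. Section 3 carries out the three steps, and Section 4 gives examples.

## 2. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathcal B$ its closed unit ball. We write $\Pi$ for Euclidean projection and $\mathcal N_{\mathcal C}$ for the normal cone, and set
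$$
d(x):=\operatorname{dist}(x,S),\qquad p(x):=x-\Pi_S(x),\qquad t:=\log(1/\alpha),\quad\alpha\in(0,1).
$$

### 2.1. Assumptions and error bound conditions

**Assumption 2.1.** There is an open convex set $\mathcal O\supset\mathcal C$ on which every $F(\cdot,\xi)$ is continuous and monotone, that is, $(x-y)^T(F(x,\xi)-F(y,\xi))\ge0$. The map $F$ is measurable in $\xi$, the mean $f$ exists and is continuous on $\mathcal C$, and $S\ne\emptyset$.

Under this assumption $f+\mathcal N_{\mathcal C}$ is maximal monotone [11], so its zero set $S$ is closed and convex.

For a given $\sigma>0$ and $\rho\in[0,\infty]$, we say that **condition $V(\rho)$** holds if
$$
\operatorname{Cov}F(x,\xi)\preceq\sigma^2I\quad\text{for every }x\in\mathcal C\text{ with }d(x)\le\rho .
$$

For $x\in\mathcal C$, define the residual $r(x):=\operatorname{dist}(0,f(x)+\mathcal N_{\mathcal C}(x))$. By Moreau's decomposition, it is the least nonnegative number satisfying
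$$
(x-y)^Tf(x)\le r(x)\|x-y\|\quad\forall y\in\mathcal C.\tag{3}
$$
It is also the least norm of the normal map $f(\Pi_{\mathcal C}(z))+z-\Pi_{\mathcal C}(z)$ over all $z$ with $\Pi_{\mathcal C}(z)=x$. Thus the global normal map error bound behind (2) reads
$$
d(x)\le c\,r(x)\quad\forall x\in\mathcal C.\tag{4}
$$
We shall need an error bound at one scale only:
$$
x\in\mathcal C,\ \ r(x)\le\lambda\quad\Longrightarrow\quad d(x)\le\rho/10.\tag{5}
$$
Condition (4) gives (5) with $\rho=10c\lambda$. A Hölderian bound $d\le c\,r^\gamma$ gives it with $\rho=10c\lambda^\gamma$. Error bounds in terms of the natural residual also qualify, since $\|x-\Pi_{\mathcal C}(x-f(x))\|\le r(x)$.

### 2.2. Entropy of the solution set

Let $S$ be nonempty, compact and convex, let $\rho>0$, and put $K_\rho:=\{x\in\mathbb R^n:d(x)<\rho\}$. For unit vectors $u$, define
$$
\ell_u(x):=\rho+\max_{s\in S}u^Ts-u^Tx .
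$$
Then $\ell_u(x)\ge\rho-d(x)$. Moreover, $d(x)\le\rho$ if and only if $\ell_u(x)\ge0$ for all $u$. For $x,y\in K_\rho$, set
$$
\delta(x,y):=\max_{\|u\|=1}\Big|\log\frac{\ell_u(x)}{\ell_u(y)}\Big|,\qquad \|w\|_x:=\max_{\|u\|=1}\frac{|u^Tw|}{\ell_u(x)}.
$$
The first is Thompson's metric [12] on $K_\rho$. The second is a norm, and it satisfies
$$
\|w\|_x\le\frac{\|w\|}{\rho-d(x)},\qquad \|w\|_x\le1\iff \max\{d(x+w),d(x-w)\}\le\rho.\tag{6}
$$
Its unit ball, translated to $x$, is the Macbeath region at $x$. Nets built from such regions are an established tool for approximating convex bodies [13].

**Definition 2.1.** $H(\rho)$ is the logarithm of the least number of closed $\delta$-balls of radius one, centred in $\partial S$, that cover $\partial S$. Here $\partial S$ is the boundary in $\mathbb R^n$. Given $c,\sigma,N,\alpha$, the *critical radius* is
$$
\rho_N:=\inf\{\rho>0:\ N\rho^2\ge c^2\sigma^2(n+H(\rho)+t)\}.
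$$

On $S$ we have $\delta(x,y)\le\|x-y\|/\rho$. Hence, if $S$ has dimension $m$ and lies in a ball of radius $D$,
$$
H(\rho)\le m\log(1+2D/\rho).\tag{7}
$$
On $S$ the metric $\delta$ is nonincreasing in $\rho$, and therefore so is $H$. With $Q:=N\rho_N^2/(c\sigma)^2$, this gives
$$
n+H(\rho)+t\le Q\ \ \text{ if }\rho>\rho_N,\qquad n+H(\rho)+t\ge Q\ \ \text{ if }\rho<\rho_N.\tag{8}
$$

**Lemma 2.1.** *Let $A$ lie in a $\delta$-ball of radius $\Delta$, and let $\eta>0$. There is a set $Z\subset A$ with $|Z|\le(1+2e^{2\Delta}/\eta)^n$ such that every $y\in A$ has some $z\in Z$ with $\|y-z\|_z\le\eta$ and $\delta(y,z)\le\eta$.*

**Proof.** Let $x$ be the centre of the ball. Then $\|y-x\|_x\le e^\Delta$ on $A$. Take a maximal subset $Z\subset A$ whose points are more than $\eta e^{-\Delta}$ apart in $\|\cdot\|_x$. Comparing volumes gives the bound on $|Z|$. Each $y\in A$ has some $z\in Z$ such that, for all $u$,
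$$
|u^T(y-z)|\le\eta e^{-\Delta}\ell_u(x)\le\eta\min\{\ell_u(y),\ell_u(z)\}.
$$
Both conclusions follow. ∎

### 2.3. A uniform bound for majority votes

Directional medians of block means were used by Lugosi and Mendelson [14], and Depersin [15] combined them with VC theory. The version below follows from the double sampling argument of Vapnik and Chervonenkis [16].

**Lemma 2.2.** *Let $P_1,\dots,P_k$ be iid random polynomials of degree at most two on $\mathbb R^m$, where $k\ge100m$. Let $\Theta\subset\mathbb R^m$ be a deterministic set on which $\operatorname{Prob}\{P_1(\theta)>0\}\le1/32$. With probability at least $1-e^{-k/20}$, every $\theta\in\Theta$ has $P_i(\theta)>0$ for fewer than $k/2$ indices $i$.*

**Proof.** By continuity we may replace $\Theta$ with a countable dense subset. Let $a(\theta)$ count the positive values $P_i(\theta)$, and let $b(\theta)$ be the same count for an independent copy of the sample. Markov's inequality gives $\operatorname{Prob}\{b(\theta)\le k/16\}\ge1/2$. So the failure probability is at most twice the probability that some $\theta$ has $a\ge k/2$ and $b\le k/16$. These inequalities imply $a+b\ge k/2$ and $a-b\ge\frac79(a+b)$.

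Condition on the $2k$ polynomials. Warren's theorem [17] states that $q\ge m$ polynomials of degree at most two in $m$ variables have at most $(8eq/m)^m$ strict sign patterns. Subtracting a small constant from each polynomial gives the same bound for patterns of "$>0$" and "$\le0$". There are thus at most $(16ek/m)^m\le e^{0.084k}$ patterns.

Now swap each $P_i$ with its copy independently with probability $1/2$. This preserves the joint law. For a fixed pattern, $a+b$ is unchanged and $a-b$ is a sum of at most $a+b$ independent signs. By Hoeffding's inequality, the two inequalities hold with probability at most $e^{-49k/324}\le e^{-0.15k}$. The failure probability is therefore at most $2e^{-0.066k}\le e^{-k/20}$. ∎

## 3. Error bound approach with an unknown modulus

For an integer $k\le N$, form $k$ disjoint blocks of $\lfloor N/k\rfloor$ observations. Let $f_{k,i}$ be the average of the sample maps in block $i$, and put
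$$
\varepsilon_k:=8\sigma\sqrt{k/N},\qquad k_0:=\lceil300n+20t\rceil .
$$
A point $x\in\mathcal C$ is *rejected at level $k$* if there is $y\in\mathcal C$ such that
$$
(x-y)^Tf_{k,i}(x)>\varepsilon_k\|x-y\|\quad\text{for at least }k/2\text{ indices }i.
$$
The confidence region is
$$
R:=\{x\in\mathcal C:\ x\text{ is not rejected at any level }k\text{ with }k_0\le k\le N\}.\tag{9}
$$
Intersecting over levels is a device from heavy-tailed mean estimation [18]. Here it allows $R$ to adapt to the unknown entropy.

Since $\lfloor N/k\rfloor\ge N/(2k)$, Chebyshev's inequality gives the following fact.

**(C)** If a real function of $\xi$ has standard deviation at most $a\sigma$, then its block average differs from its mean by more than $a\varepsilon_k$ with probability at most $1/32$.

### 3.1. Non-asymptotic confidence regions: coverage

From now on we often suppress $\xi$. Put $W(y,s):=(y-s)^T(F(y)-F(s))\ge0$. The deterministic part of the next lemma is a known property of maximal monotone operators; see Passty [19].

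**Lemma 3.1.** *Under Assumption 2.1, almost surely $F$ is affine on $S$, and $W(y,\cdot)$ is affine on $S$ for every $y\in\mathcal O$.*

**Proof.** For $s,s'\in S$, adding the two inequalities (1) gives $\mathbb EW(s,s')\le0$. So $W(s,s')=0$ almost surely. By separability and continuity, this holds for all pairs on one event of probability one.

On that event, let $\theta\in[0,1]$, $\bar s=\theta s+(1-\theta)s'$ and $\bar F=\theta F(s)+(1-\theta)F(s')$. Expanding gives
$$
\theta W(y,s)+(1-\theta)W(y,s')=(y-\bar s)^T(F(y)-\bar F)+\theta(1-\theta)W(s,s').
$$
The last term vanishes, so $(y-\bar s)^T(F(y)-\bar F)\ge0$ for all $y\in\mathcal O$. Take $y=\bar s+\tau u$ with $u$ arbitrary and let $\tau\downarrow0$. This yields $F(\bar s)=\bar F$. The displayed identity then shows that $W(y,\cdot)$ is affine. ∎

**Theorem 3.1.** *Suppose that Assumption 2.1 and $V(0)$ hold. Then, for every $N$,*
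$$
\operatorname{Prob}\{S\subset R\}\ge1-\alpha/2 .
$$

**Proof.** Fix $k\in[k_0,N]$. By Lemma 3.1, $f_{k,i}(s)=A_is+b_i$ on $S$. The coefficients can be taken as fixed linear functions of the values of $f_{k,i}$ at an affine basis of $S$. They are then measurable and iid.

Apply Lemma 2.2 to
$$
P_i(s,u)=u^T(A_is+b_i)-\varepsilon_k,\qquad \Theta=\{(s,u):s\in S,\ \|u\|=1,\ u^Tf(s)\le0\}.
$$
Its hypothesis follows from (C). By (1), $(s,(s-y)/\|s-y\|)\in\Theta$ whenever $s\in S$ and $y\in\mathcal C\setminus\{s\}$. Thus the probability that some solution is rejected at level $k$ is at most $e^{-k/20}$. Finally, $\sum_{k\ge k_0}e^{-k/20}\le21e^{-15}\alpha\le\alpha/2$. ∎

Theorem 3.1 uses no error bound, and $S$ may be unbounded. Error bounds enter only through the size of $R$.

### 3.2. Non-asymptotic confidence regions: size

**Theorem 3.2.** *Suppose that* (a) *Assumption 2.1 holds and $S$ is bounded,* (b) *$\lambda,\rho>0$ satisfy (5) and $V(\rho)$ holds, and* (c)
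$$
7000\,\sigma\sqrt{\frac{n+H(\rho)+\log(1/\alpha)}{N}}\le\lambda\le\sigma .
$$
*Then*
$$
\operatorname{Prob}\{S\subset R\subset S+\rho\mathcal B\}\ge1-\alpha .
$$

We first construct the certifying points. Separating a point from $S$ by a proximal step is a familiar algorithmic idea [20]. We take that step in the local norm $\|\cdot\|_z$, so that one step serves a whole Macbeath region, however long it is.

**Lemma 3.2.** *Suppose that Assumption 2.1 and (5) hold and that $S$ is bounded. There is a deterministic set $Y\subset\{y\in\mathcal C:r(y)\le\lambda\}$, with $|Y|\le e^{H(\rho)+8n}$, that has the following property. For every $x\in\mathcal C$ with $d(x)\ge\rho$, there are $y\in Y$ and $s,s'\in S$ such that*
$$
(x-y)^Tf(y)\ge\frac{\lambda d(x)}5,\qquad \Big\|x-\frac{y+s}2\Big\|\le\frac32d(x),\qquad \Big\|y-\frac{s+s'}2\Big\|\le\rho.\tag{10}
$$

**Proof.** *A net.* Let $\Gamma=\{z\in\mathcal C:d(z)=\rho/5\}$. Each $z\in\Gamma$ is within $\delta$-distance $\log(5/4)$ of $\Pi_S(z)\in\partial S$. So $\Gamma$ is covered by $e^{H(\rho)}$ balls of radius two. Apply Lemma 2.1 with $\eta=1/20$, noting that $1+40e^4<e^8$. We obtain $Z\subset\Gamma$ with $|Z|\le e^{H(\rho)+8n}$ such that each $x'\in\Gamma$ has some $z\in Z$ with $\|x'-z\|_z\le1/20$.

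*A proximal step.* Monotonicity of $f+\mathcal N_{\mathcal C}$ gives
$$
v^T(y-s)\ge0\qquad\text{for }v\in f(y)+\mathcal N_{\mathcal C}(y),\ s\in S.\tag{11}
$$
Fix $z\in Z$, and put $z_0=\Pi_S(z)$ and $\kappa=4\lambda\rho/5$. The operator $\mathcal A=f+\mathcal N_{\mathcal C}+\kappa\,\partial\|\cdot-z\|_z$ is maximal monotone, because its last summand has full domain [11].

By Minty's theorem, for each $\tau>0$ there is $y_\tau$ with $-\tau(y_\tau-z_0)\in\mathcal A(y_\tau)$. Take the inner product with $y_\tau-z_0$. By (11), the subgradient inequality and (6),
$$
\|y_\tau-z\|_z\le\|z_0-z\|_z\le1/4 .
$$
The graph of $\mathcal A$ is closed, so a cluster point $y$ as $\tau\downarrow0$ is a zero of $\mathcal A$. Hence there is $v\in f(y)+\mathcal N_{\mathcal C}(y)$ with
$$
|v^Tw|\le\kappa\|w\|_z\ \ \forall w,\qquad v^T(z-y)=\kappa\|z-y\|_z,\qquad \|z-y\|_z\le1/4.\tag{12}
$$
Let $Y$ consist of one such $y$ for each $z\in Z$.

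By (6) and (12), $\|v\|\le\lambda$. So $r(y)\le\lambda$, and (5) gives $d(y)\le\rho/10$. For $u=p(z)/d(z)$ we have $\ell_u(z)=4\rho/5$ and $\ell_u(y)\ge9\rho/10$. Therefore $\|z-y\|_z\ge1/8$.

*Verification of (10).* Given $x$, let $x_0=\Pi_S(x)$, and let $x'$ be the point of the segment $[x_0,x]$ that lies in $\Gamma$. Choose $z\in Z$ with $\|x'-z\|_z\le1/20$, and take the corresponding $y$ and $v$.

The affine function $w\mapsto v^T(w-y)$ is nonpositive at $x_0$ by (11). At $x'$ it is at least $\kappa(1/8-1/20)\ge\kappa/20$ by (12). Extrapolating along the ray gives
$$
(x-y)^Tf(y)\ge v^T(x-y)\ge\frac{5d(x)}{\rho}\cdot\frac\kappa{20}=\frac{\lambda d(x)}5 .
$$

The points $2x'-y$ and $3y-2x'$ are within $\|\cdot\|_z$-distance $3/4+1/10<1$ of $z$. By (6), they are within Euclidean distance $\rho$ of points $s\in S$ and $s'\in S$, respectively. Their midpoint is $y$, which gives the third inequality of (10). Also $\|x'-(y+s)/2\|\le\rho/2$ and $\|x-x'\|\le d(x)$, which give the second. ∎

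**Proof of Theorem 3.2.** Let $k=\lceil300n+20H(\rho)+20t\rceil$, so that $k\le301(n+H(\rho)+t)$. Condition (c) gives $k_0\le k\le N$ and $\lambda\ge50\varepsilon_k$.

For each $x\in\mathcal C$ with $d(x)\ge\rho$, choose $y,s,s'$ by Lemma 3.2. Put $\bar y=(y+s)/2\in\mathcal C$ and $\bar s=(s+s')/2\in S$, and define
$$
L:=(x-y)^TF(y)+(x-s)^TF(s).
$$
Monotonicity of $F$, together with (10) and (1), gives
$$
2(x-\bar y)^TF(x)\ge L,\qquad \mathbb EL\ge\lambda d(x)/5\ge10\,\varepsilon_kd(x).\tag{13}
$$

Although $x-y$ and $x-s$ may be much longer than $d(x)$, the variance of $L$ is small. To see this, write
$$
L=(x-\bar y)^T(F(y)+F(s))-\tfrac12W(y,s).
$$
By (10) and $V(\rho)$, the first term has standard deviation at most $3\sigma d(x)$. For the second, Lemma 3.1 gives $W(y,s)+W(y,s')=2W(y,\bar s)$. Hence
$$
0\le\tfrac12W(y,s)\le W(y,\bar s).
$$
By (1), (3) and (10), $\mathbb EW(y,\bar s)\le(y-\bar s)^Tf(y)\le\lambda\rho\le\sigma\rho$. The standard deviation of $W(y,\bar s)$ is at most $2\sigma\rho$. So $\frac12W(y,s)$ has $L^2$ norm at most $3\sigma\rho$, and $L$ has standard deviation at most $6\sigma d(x)$.

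Let $L_i$ be the average of $L$ over block $i$. By (C) and (13),
$$
\operatorname{Prob}\{L_i<4\varepsilon_kd(x)\}\le1/32 .
$$
For a fixed $y\in Y$, apply Lemma 2.2 to the quadratic polynomials
$$
P_i(x,s,\tau)=\tau-(x-y)^Tf_{k,i}(y)-(x-s)^T(A_is+b_i)
$$
in $2n+1\le3n$ variables. Take for $\Theta$ the triples $(x,s,4\varepsilon_kd(x))$ assigned to $y$. A union bound over $Y$ leaves a failure probability of at most $e^{H(\rho)+8n-k/20}\le\alpha/2$.

Outside that event, every $x\in\mathcal C$ with $d(x)\ge\rho$ has $L_i\ge4\varepsilon_kd(x)$ for more than $k/2$ blocks. For these blocks, (13) and (10) give
$$
(x-\bar y)^Tf_{k,i}(x)\ge2\varepsilon_kd(x)>\varepsilon_k\|x-\bar y\|.
$$
So $x$ is rejected. Combining this with Theorem 3.1 finishes the proof. ∎

**Corollary 3.1.** *Suppose that Assumption 2.1 and the error bound (4) hold, $S$ is bounded, and $\rho_N\le c\sigma/7000$. Let $\rho=70000\,\rho_N$ and assume $V(\rho)$. With probability at least $1-\alpha$,*

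(i) *$S\subset R\subset S+\rho\mathcal B$;*

(ii) *for every $i$, the interval $[\inf_{x\in R}x_i,\sup_{x\in R}x_i]$ contains $\{s_i:s\in S\}$ and exceeds it by at most $\rho$ at either end.*

**Proof.** Apply Theorem 3.2 with $\lambda=7000\rho_N/c$. Condition (c) follows from (8). Part (ii) follows from part (i). ∎

Unlike the component-wise intervals of [1, Corollary 3.3], those in (ii) require no separable structure.

### 3.3. Lower bounds

Let $\mathcal P_\sigma$ be the class of problems with $\mathcal C=\mathbb R^n$ that satisfy Assumption 2.1 and $V(\infty)$ and have a bounded solution set. Call a random closed set $R'$, computed from the $N$ sample maps, *valid* if it meets the solution set with probability at least $1-\alpha$ for every problem in $\mathcal P_\sigma$.

This is the weak form of coverage given by (2), now required without a known modulus. The region (9) is valid.

**Theorem 3.3.** *There is an absolute constant $c_0>0$ with the following property. Let $S\subset\mathbb R^n$ be nonempty, compact and convex. Let $c,\sigma>0$ and $\alpha\le1/4$, and suppose $\rho_N\le c\sigma$. Then there is a problem in $\mathcal P_\sigma$, with solution set $S$ and error bound (4), under which every valid region satisfies*
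$$
\operatorname{Prob}\Big\{\sup_{x\in R'}d(x)\ge c_0\,n^{-3/4}\rho_N\Big\}\ge\frac12 .
$$
*If $n\ge2$ and $S$ is a Euclidean ball of radius $D\ge\rho_N$, the factor $n^{-3/4}$ can be omitted.*

We split the mean map into many monotone pieces and make each piece appear rarely, so that some pieces never appear in the sample. This device comes from lower bounds in stochastic convex optimization [21,22]. The difficulty is to find enough monotone pieces around an arbitrary convex set, and the next lemma supplies them.

Fix $h>0$, and take $\delta$ and $\|\cdot\|_x$ on $K:=K_{8h}$. By [23,24], $K$ has an $n$-self-concordant barrier $\beta$. We use the following properties of this smooth convex function. For $x,y\in K$ and $u\ne0$, the number $\omega=(u^T\nabla^2\beta(x)u)^{1/2}$ is positive, and
$$
x\pm u/\omega\in\overline K,\qquad |u^T\nabla\beta(x)|\le\sqrt n\,\omega,\qquad (y-x)^T\nabla\beta(x)\le n.\tag{14}
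$$
Define
$$
T(x):=p(x)+\frac{d(x)^2}{16n}\nabla\beta(x).
$$
If $d(x)\le4h$, the last inequality in (14) gives $\|\nabla\beta(x)\|\le n/(4h)$, and so $\|T(x)-p(x)\|\le d(x)/16$. Therefore
$$
\|T\|\le5h\quad\text{and}\quad p^TT\ge d^2/2\qquad\text{on }\{d\le4h\}.\tag{15}
$$

**Lemma 3.3.** *Let $a:K\to(0,\infty)$ satisfy $|\log a(x)-\log a(y)|\le\delta(x,y)/(8\sqrt n)$. Then $aT$ is locally Lipschitz and monotone on $K$. It is strictly monotone on every ball in $K\setminus S$.*

**Proof.** Both factors are locally Lipschitz. Restrict all functions to a line with direction $u\neq0$, and put $\varphi=a\,u^TT$. On the interval where $d=0$ we have $\varphi=0$. It suffices to show that $\varphi'>0$ almost everywhere on $\{d>0\}$.

There $u^Tp=dd'$, and convexity of $d$ gives $(dd')'\ge(d')^2$. By (6) and (14), $\|u\|_x\le\omega$, so $|a'/a|\le\omega/(8\sqrt n)$. Writing $b=u^T\nabla\beta$, we obtain
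$$
\frac{\varphi'}a\ge(d')^2+\frac{d^2\omega^2}{16n}+\frac{dd'b}{8n}+\frac{a'}a\Big(dd'+\frac{d^2b}{16n}\Big).
$$
Put $X_1=|d'|$ and $X_2=d\omega/(4\sqrt n)$, and use $|b|\le\sqrt n\,\omega$. The right side is at least
$$
X_1^2+X_2^2-\tfrac12X_1X_2-\tfrac12X_1X_2-\tfrac18X_2^2\ge\tfrac58X_2^2>0.\qquad∎
$$

The next lemma extends the pieces to $\mathbb R^n$ without adding variance. Let $\chi:=\min\{1,(4-d/h)_+\}$, which equals one on $\{d\le3h\}$ and zero on $\{d\ge4h\}$.

**Lemma 3.4.** *Let $B_1,\dots,B_M$ be locally Lipschitz and monotone on $K$, and let $\pi\in(0,1)$. There is a continuous monotone map $G$ on $\mathbb R^n$ such that*

(i) *$G=0$ on $\{d\le h\}$, and $p^TG\ge d^2/c$ on $\{d\ge3h\}$;*

(ii) *$G+\pi^{-1}\chi\sum_j\zeta_jB_j$ is monotone on $\mathbb R^n$ for every $\zeta\in\{0,1\}^M$.*

**Proof.** Choose $\theta>0$ so small that $\gamma(x):=d(x)+\theta\|x\|^2-2h$ is negative on $\{d\le h\}$. Then $\phi=\frac12\gamma_+^2$ is convex and continuously differentiable. Put $G=\Lambda\nabla\phi$.

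On $\{d\ge3h\}$, convexity gives $p^T\nabla\phi\ge\phi\ge d^2/18$. So (i) holds for $\Lambda\ge18/c$.

On $\{d>5h/2\}$ we have $\gamma>h/2$ and $\phi=\frac12(\gamma-h/2)^2+h\gamma/2-h^2/8$. Thus $\phi$ is locally strongly convex there, with modulus $\theta h$. The finitely many maps $\pi^{-1}\chi\sum_j\zeta_jB_j$, extended by zero, have a common Lipschitz constant $L_0$. For $\Lambda\ge L_0/(\theta h)$, the map in (ii) is locally monotone on $\{d>5h/2\}$. It is also monotone on $\{d<3h\}$. These open sets cover $\mathbb R^n$, and local monotonicity implies monotonicity by subdividing segments. ∎

**Proof of Theorem 3.3.** Put $q=Q/n^{3/2}$ in general, and $q=Q$ for the assertion about balls. Then $q\le N$. Set $h=c_0c\sigma\sqrt{q/N}$, which is the distance claimed in the theorem. Let $E$ be the event that $R'$ meets $\{d\ge h\}$, where $d$ always refers to the given set $S$.

Choose an absolute constant $C_1\ge512$ such that
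$$
e^{-q/2048}+\sqrt q\,e^{-q/512}\le1/4\qquad\text{for }q\ge C_1.\tag{16}
$$
Then choose $c_0\le10^{-4}$ such that $c_0\sqrt{C_1t}\le\Phi^{-1}(1-\alpha)$ for all $\alpha\le1/4$, where $\Phi$ is the standard normal distribution function. This is possible because $\Phi^{-1}(1-\alpha)/\sqrt t$ is continuous and positive on $(0,1/4]$ and tends to $\sqrt2$ at zero.

**Case 1: $q\le C_1t$.** Take $F(x)=p(x)/c+g$ with $g\sim N(0,\sigma^2I)$. This problem has solution set $S$ and satisfies (4). If the mean of $g$ is changed to $-w$, where $\|w\|=h/c$, the solution set becomes a nonempty subset of $\{d=h\}$. Then $E$ has probability at least $1-\alpha$. By the Neyman–Pearson lemma, its probability under the original problem is at least $\Phi(\Phi^{-1}(1-\alpha)-c_0\sqrt q)\ge1/2$.

**Case 2: $q>C_1t$.** Note that $t>1$. Put $M=\lfloor e^{q/512}\rfloor\ge2$ and $\pi=q/(2048N)\le1/2$.

We shall construct a continuous monotone map $B_0$ on $\mathbb R^n$, maps $B_1,\dots,B_M$ as in Lemma 3.4, and vectors $w_1,\dots,w_M$. All the maps will vanish on $S$. With $G$ from Lemma 3.4, put
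$$
f^{(j)}:=G+B_0+\chi\sum_{i\ge1,\ i\ne j}B_i .
$$
The required properties are:

(a) $p^T\sum_{j\ge0}B_j\ge d^2/c$ and $\sum_{j\ge1}\|B_j\|^2\le(10h/c)^2$ on $\{d\le4h\}$;

(b) $\|w_j\|\le(10h/c)e^{-q/512}$;

(c) every solution of $f^{(j)}(x)=w_j$ has $d(x)\ge h$.

Each $f^{(j)}$ is monotone, because $f^{(j)}-B_0$ is a convex combination of the maps in Lemma 3.4(ii).

*Construction for general $S$.* We have $8h<\rho_N$ and $Q\ge512nt$. So (8) gives $H(8h)\ge Q/2$. Let $\Delta=q\sqrt n/16$, and take a maximal subset of $\partial S$ whose points are more than $\Delta+1$ apart in $\delta$. By Lemma 2.1 with $\eta=1$, its size $M^*$ satisfies
$$
\log M^*\ge H(8h)-n(2\Delta+3)\ge Q/4 .
$$
Keep $M$ of these points, and move each by distance $h$ along an outer unit normal of $S$. Each moves by at most $\log(8/7)$ in $\delta$. We obtain points $y_1,\dots,y_M$ with $d(y_j)=h$ and $\delta(y_i,y_j)\ge\Delta$ for $i\neq j$. Define
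$$
a_j(x)=\frac{\exp(-\delta(x,y_j)/(16\sqrt n))}{\sum_{i=1}^M\exp(-\delta(x,y_i)/(16\sqrt n))},\qquad B_0=0,\qquad B_j=\frac2c\,a_jT,\qquad w_j=\sum_{i\ne j}B_i(y_j).
$$
Lemma 3.3 applies to each $a_j$. Since $\sum_ja_j=1$, (15) gives (a). Next,
$$
1-a_j(y_j)\le Me^{-q/256}\le e^{-q/512},
$$
which gives (b). Finally, $f^{(j)}(y_j)=w_j$, and $f^{(j)}$ is strictly monotone near $y_j$. The solution set of $f^{(j)}(x)=w_j$ is convex, so it equals $\{y_j\}$. This gives (c).

*Construction for the ball.* By translation, assume $S=D\mathcal B$. By (7) and (8), $Q\le t+n\log(3eD/\rho_N)$. Hence $n\log(D/h)\ge Q/2$. Also $D/h\ge10^4$.

A spherical cap of chordal radius $\varsigma\le1$ has normalized measure at most $\varsigma^{n-1}$. With $\varsigma=10\sqrt{h/D}$, there are therefore at least $\varsigma^{-(n-1)}\ge(D/h)^{n/8}\ge M$ unit vectors more than $\varsigma$ apart. Choose $M$ of them, $u_1,\dots,u_M$, and put $y_j=(D+h)u_j$.

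For $j\ge1$, let $U_j$ be the set of unit vectors $u$ with $u^Ty_j>D$. Its elements are within $\sqrt{2h/D}$ of $u_j$, so these sets are disjoint. Let $U_0$ be the rest of the unit sphere. For $j\ge0$, define
$$
S_j=\{x:u^Tx\le D\ \ \forall u\in U_j\}\supset S,\qquad B_j(x)=(x-\Pi_{S_j}(x))/c .
$$
These maps are Lipschitz and monotone, with $\|B_j\|\le d/c$ and $p^TB_j\ge0$. If $x\notin S$ and $x/\|x\|\in U_j$, then $B_j(x)=p(x)/c$. If $d(x)\le4h$ and $B_j(x)\ne0$ for some $j\ge1$, then $x/\|x\|$ is within $\sqrt{8h/D}+\sqrt{2h/D}<\varsigma/2$ of $u_j$. So at most one such $j$ exists. This proves (a).

Since $y_j\in S_i$ for $i\ne j$, we have $f^{(j)}(y_j)=0$. Take for $w_j$ a positive multiple of $u_j$ satisfying (b). By monotonicity, $f^{(j)}(x)=w_j$ implies $u_j^T(x-y_j)\ge0$, and hence $d(x)\ge h$. This proves (c).

*The testing argument.* In either construction, let
$$
F(x)=G(x)+B_0(x)+\frac{\chi(x)}\pi\sum_{j=1}^M\zeta_jB_j(x)+g .
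$$
In problem $0$, the $\zeta_j$ are Bernoulli$(\pi)$ and $g\sim N(0,\sigma^2I/2)$, all independent. In problem $j\ge1$, we instead set $\zeta_j=0$ and give $g$ the mean $-w_j$.

All sample maps are continuous and monotone. By (a), the covariance at any point has operator norm at most
$$
\frac{\sigma^2}2+\frac{100h^2}{c^2\pi}=\Big(\frac12+204800\,c_0^2\Big)\sigma^2\le\sigma^2 .
$$
A monotone map that vanishes on $S$ has nonnegative inner product with $p$. So by (a) and Lemma 3.4(i), the mean $f$ of problem $0$ satisfies $p^Tf\ge d^2/c$ everywhere. It also vanishes on $S$. Thus problem $0$ has solution set $S$ and satisfies (4).

Problem $j$ has mean $f^{(j)}-w_j$. This map is continuous and monotone, and its norm tends to infinity with $\|x\|$. It therefore has a nonempty compact zero set. All the problems thus belong to $\mathcal P_\sigma$. Write $\mathbb P_j$ for the law of the $N$ copies of $(\zeta,g)$ in problem $j$. Validity and (c) give $\mathbb P_j(E)\ge3/4$ for $j\ge1$.

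Let $\mathbb P_j'$ be $\mathbb P_j$ with the shift of $g$ removed. By Pinsker's inequality and (b), the total variation distance between these two laws is at most $\sqrt N\|w_j\|/\sigma\le\sqrt q\,e^{-q/512}$.

The density of $M^{-1}\sum_j\mathbb P_j'$ with respect to $\mathbb P_0$ is
$$
\frac1{M(1-\pi)^N}\sum_{j=1}^M\mathbf 1\{\zeta_j=0\text{ in all }N\text{ observations}\}.
$$
The indicators are independent under $\mathbb P_0$. So this density has variance at most $e^{2\pi N}/M\le2e^{-q/1024}$, and the corresponding total variation distance is at most $e^{-q/2048}$. By (16), $\mathbb P_0(E)\ge3/4-1/4=1/2$. ∎

The hard problem has a prescribed solution set, but its distribution depends on $N$. Theorem 3.3 therefore concerns guarantees that are uniform under a variance bound. It does not exclude faster rates for a fixed smooth problem or under stronger tail conditions.

## 4. Examples

In the asymptotic statements below, $S$ is compact and $n,S,c,\sigma,\alpha$ are fixed. By (7), $\rho_N$ lies between constant multiples of $N^{-1/2}$ and $(\log N/N)^{1/2}$. Hence $\log(1/\rho_N)\asymp\log N$.

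**Example 4.1 (Unique solution).** Here $H=0$, so
$$
\rho_N=c\sigma\sqrt{(n+\log(1/\alpha))/N}.
$$
Corollary 3.1 attains this rate without strong monotonicity, differentiability or a Lipschitz constant.

**Example 4.2 (Polytopes).** Let $n\ge2$, and let $S$ be any compact convex set of diameter $D>0$. Take $u$ along a diameter. The function $\log\ell_u$ is $1$-Lipschitz for $\delta$ and maps the connected set $\partial S$ onto an interval of length $\log(1+D/\rho)$. Hence
$$
H(\rho)\ge\log\big(\tfrac12\log(1+D/\rho)\big).
$$
By Theorem 3.3, for $\alpha\le1/4$ a uniform rate $N^{-1/2}$ is thus possible only when the solution is unique.

Now suppose that $S$ is a polytope of dimension $m$ with $J$ vertices. Write $x\in S$ as a convex combination $\sum_{i=0}^m\theta_iv_i$ of vertices, and put $\eta=\rho/((m+1)(\rho+D))$. Since $\rho\le\ell_u\le\rho+D$ on $S$,
$$
\ell_u(x)\le\sum_i(\theta_i+\eta)\ell_u(v_i)\le2\ell_u(x).
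$$
Group the points by their tuple of vertices and by the intervals of length $1/4$ containing the numbers $\log(\theta_i+\eta)$. Each group has $\delta$-diameter at most $\log2+1/4<1$. Therefore
$$
H(\rho)\le(m+1)\log\big(J\,(1+4\log(1+1/\eta))\big).
$$
The two bounds give $\rho_N\asymp(\log\log N/N)^{1/2}$. This rate already occurs for a segment in the plane.

**Example 4.3 (Balls).** Let $S=D\mathcal B$ and $n\ge2$. For unit vectors $u,u'$,
$$
\delta(Du,Du')\ge\log\big(1+D\|u-u'\|^2/(2\rho)\big).
$$
So a unit $\delta$-ball covers at most a cap of directions of chordal radius $2\sqrt{\rho/D}$. Together with (7), this gives
$$
\tfrac{n-1}2\log\big(D/(4\rho)\big)\le H(\rho)\le n\log(1+2D/\rho).
$$
Thus $\rho_N\asymp(\log N/N)^{1/2}$.

**Example 4.4 (Affine maps without monotonicity).** Let $F(x,\xi)=A(\xi)x+b(\xi)$ and $S\neq\emptyset$. Suppose that (4) holds and that $\operatorname{Cov}F(x,\xi)\preceq(\sigma+L_1d(x))^2I$ on $\mathcal C$. This includes the complementarity problem of [1, Example 4.1]. If $N\ge k_0\max\{1,(16cL_1)^2\}$, then
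$$
\operatorname{Prob}\big\{S\subset R\subset S+32c\sigma\sqrt{k_0/N}\,\mathcal B\big\}\ge1-\alpha .
$$

Indeed, the proof of Theorem 3.1 used monotonicity only to make $F$ affine on $S$. For the second inclusion, apply Lemma 2.2 and (C) to the polynomials $\tau-u^Tf_{k_0,i}(x)$. With probability at least $1-\alpha/2$, for all $x\in\mathcal C$ and all unit $u$, more than half the blocks satisfy
$$
u^Tf_{k_0,i}(x)\ge u^Tf(x)-8(\sigma+L_1d(x))\sqrt{k_0/N}.
$$
By (3), every $x\in R$ then has $r(x)\le(16\sigma+8L_1d(x))\sqrt{k_0/N}$. The claim follows from (4).

## 5. Summary

For monotone sample maps with a known pointwise covariance bound, the region (9) covers the whole solution set at every sample size, with no error bound supplied. When the solution set is bounded and an error bound holds, the size of the region adapts to that bound and to the entropy $H$. In fixed dimension, the resulting rate under a Lipschitzian error bound is worst-case optimal for every compact convex solution set, among regions valid without a known modulus.

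Three limitations remain. For general sets, the upper and lower bounds differ by a factor $O(n^{3/4})$. The numerical constants are large. Finally, testing membership in $R$ involves a search over directions, for which we give no polynomial-time algorithm.

## References

[1] Liu Y, Zhang J. Confidence regions of stochastic variational inequalities: error bound approach. Optimization. 2020. doi:10.1080/02331934.2020.1857755.

[2] Lu S, Budhiraja A. Confidence regions for stochastic variational inequalities. Math Oper Res. 2013;38:545–568.

[3] Lamm M, Lu S, Budhiraja A. Individual confidence intervals for solutions to expected value formulations of stochastic variational inequalities. Math Program. 2017;165:151–196.

[4] Yan W, Liu Y. Stochastic approximation based confidence regions for stochastic variational inequalities. arXiv:2203.09933.

[5] Chernozhukov V, Hong H, Tamer E. Estimation and confidence regions for parameter sets in econometric models. Econometrica. 2007;75:1243–1284.

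[6] Vogel S. Universal confidence sets for solutions of optimization problems. SIAM J Optim. 2008;19:1467–1488.

[7] Xu H. Sample average approximation methods for a class of stochastic variational inequality problems. Asia-Pac J Oper Res. 2010;27:103–119.

[8] Oliveira RI, Thompson P. Sample average approximation with heavier tails I. Math Program. 2023;199:1–48.

[9] Takatsu K, Kuchibhotla AK. Honest inference for stochastic optimization. arXiv:2501.07772.

[10] Chang W, Kuchibhotla AK. Confidence sets for Z-estimation problems using self-normalization. arXiv:2407.12278.

[11] Rockafellar RT. On the maximality of sums of nonlinear monotone operators. Trans Amer Math Soc. 1970;149:75–88.

[12] Thompson AC. On certain contraction mappings in a partially ordered vector space. Proc Amer Math Soc. 1963;14:438–443.

[13] Abdelkader A, Mount DM. Economical Delone sets for approximating convex bodies. In: Proc. SWAT; 2018.

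[14] Lugosi G, Mendelson S. Sub-Gaussian estimators of the mean of a random vector. Ann Statist. 2019;47:783–794.

[15] Depersin J. Robust subgaussian estimation with VC-dimension. Ann Inst Henri Poincaré Probab Stat. 2024;60.

[16] Vapnik VN, Chervonenkis AY. On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab Appl. 1971;16:264–280.

[17] Warren HE. Lower bounds for approximation by nonlinear manifolds. Trans Amer Math Soc. 1968;133:167–178.

[18] Devroye L, Lerasle M, Lugosi G, Oliveira RI. Sub-Gaussian mean estimators. Ann Statist. 2016;44:2695–2725.

[19] Passty GB. The parallel sum of nonlinear monotone operators. Nonlinear Anal. 1986;10:215–227.

[20] Solodov MV, Svaiter BF. A hybrid projection-proximal point algorithm. J Convex Anal. 1999;6:59–70.

[21] Shalev-Shwartz S, Shamir O, Srebro N, Sridharan K. Stochastic convex optimization. In: Proc. COLT; 2009.

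[22] Feldman V. Generalization of ERM in stochastic convex optimization: the dimension strikes back. In: Adv Neural Inf Process Syst 29; 2016.

[23] Nesterov Y, Nemirovskii A. Interior-point polynomial algorithms in convex programming. Philadelphia: SIAM; 1994.

[24] Lee YT, Yue M-C. Universal barrier is $n$-self-concordant. Math Oper Res. 2021;46:1129–1148.
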